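# Exactly Strategyproof Competitive Equilibria from Equal Incomes via Level-Set Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate competitive equilibrium from equal incomes (A-CEEI) allocates bundles of indivisible goods, such as course schedules, without money. It is fair and nearly efficient, but strategyproof only in a large-market limit. We study the cost of *exact* strategyproofness in a finite market with arbitrary preferences.

We introduce *Level-Set Consensus* (LSC), a mechanism built on leave-one-out level sets of the market-clearing error. Truthful reporting is a dominant strategy for every outcome of its coins. With $n$ agents, $m$ goods and a set $\mathcal X$ of bundles, it outputs with probability at least $1-\varepsilon$ an A-CEEI with clearing error

$$
O\!\left(\frac{m\log(n|\mathcal X|+m)}{\varepsilon}\right).
$$

Conversely, already with ten goods, every strategyproof mechanism with this success probability has error $\Omega(\min\{n,1/\varepsilon\})$. In particular, none can always output an A-CEEI with sublinear error. For a fixed number of goods, this lower bound is tight. LSC also gives exactly truthful versions of the Hylland–Zeckhauser market and of near-feasible stable matching with couples.

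## 1 Introduction

In combinatorial assignment, $n$ agents rank bundles of at most $k$ out of $m$ goods, and good $j$ has supply $q_j$. An allocation $(x_1,\dots,x_n)$ is an *$(\alpha,\beta)$-CEEI* if there are prices $p\ge0$ and budgets $b_i\in[1,1+\beta]$ of artificial currency such that

$$
x_i \text{ is agent } i\text{'s favorite bundle in } \{x: p\cdot x\le b_i\}\qquad\text{for every } i,
$$

and the market for each good clears up to $\alpha$ units. All guarantees below hold for every preference profile, with no prior.

Equal-income markets go back to Varian (1974) and Hylland and Zeckhauser (1979). Budish (2011) proved that, for every $\beta>0$, an approximate equilibrium with indivisible goods exists whose Euclidean clearing error is at most $\sqrt{km/2}$. For small $\beta$ it is envy-free up to one good, and it is Pareto efficient for the goods it assigns. The resulting mechanism is used for course allocation (Budish et al., 2017).

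Its incentive guarantee is weaker. The mechanism is *strategyproof in the large* (Azevedo and Budish, 2019): the expected gain from a lie, against independent draws from a fixed distribution of reports, vanishes as the market grows. Budish et al. (2023) found simple profitable deviations on real preference data. Exact strategyproofness, on the other hand, conflicts with exact efficiency and fairness (Zhou, 1990; Pápai, 2001).

A separate line of work seeks truthful approximations to markets. Córdoba and Hammond (1998), Kovalenkov (2002) and Hashimoto (2018) obtain limit theorems under regularity or distributional assumptions. Cole, Gkatzelis and Goel (2013) approximate equilibrium utilities for divisible goods and homogeneous valuations. Nguyen, Teytelboym and Vardi (2023) obtain strategyproofness up to one object, and fairness for almost all agents, in large markets with random arrivals. Differential privacy gives approximate truthfulness in the worst case (McSherry and Talwar, 2007; Hsu et al., 2016). A punishing lottery makes it exact when there is a utility gap between types (Nissim, Smorodinsky and Tennenholtz, 2012).

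To our knowledge, these results leave a basic question unanswered. *Can an exactly strategyproof mechanism produce an A-CEEI, with one price vector for all agents and a small clearing error, in an arbitrary finite market?*

We show that it cannot do so with certainty, but can do so with any probability $1-\varepsilon<1$. For $m\ge10$, $k\ge7$ and $\beta\le1/200$, the best error $\alpha$ that can be guaranteed satisfies

$$
c\min\Big\{n,\frac1\varepsilon\Big\}\;\le\;\alpha+1\;\le\;C\,\frac{m(\log n+k\log m)}{\varepsilon},
\tag{1}
$$

where $c,C>0$ are absolute constants.

The method comes from transductive learning. Qian and Xu (2026) predict each label in a sample from the other labels. They observe that all leave-one-out level sets of the empirical risk lie between two nearby full-sample level sets, and that these two sets have comparable size at most tolerances. Strategyproofness imposes the same constraint, since the prices an agent faces must not use her report. We therefore treat prices as hypotheses and the clearing error as the risk.

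Qian and Xu aggregate within each level set and then take a median across levels. Averages and medians of equilibrium prices need not clear the market, so we instead select one price vector using shared randomness. Agents whose leave-one-out data certify the selection are served at these prices.

This selection step has precedents. A random threshold combined with a random order appears in metric partitioning (Calinescu, Karloff and Rabani, 2005; Fakcharoenphol, Rao and Talwar, 2004) and in replicable learning (Bun et al., 2023). Randomizing so that no bidder is pivotal is the consensus technique of Goldberg and Hartline (2003).

We make three contributions.

1. We prove a general theorem for finite families of menus and losses on which each agent has bounded influence. It gives an exactly strategyproof mechanism that, with high probability, offers everyone the menus of one near-optimal member of the family.
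2. We apply the theorem in three settings.
   - For combinatorial assignment we obtain the upper bound in (1). The error per good is only $O(k(\log n+k\log m)/\varepsilon)$ on average. A variant never exceeds any supply.
   - For cardinal utilities we obtain a truthful, feasible approximation of the Hylland–Zeckhauser equilibrium.
   - For matching with couples we obtain a strategyproof mechanism that is stable, with high probability, after a logarithmic average change of capacities.
3. We prove the lower bound in (1). It holds even if budgets may depend on the reports and every supply is proportional to $n$.

Section 2 fixes the model and Section 3 analyzes LSC. Sections 4–6 give the applications, and Section 7 proves the lower bound. Appendix A removes the logarithm when the number of goods is fixed.

## 2 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Logarithms are natural.

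There are $n$ agents and $m$ goods with supplies $q\in\mathbb R_+^m$. The bundles form a finite set $\mathcal X\subset[0,1]^m$ of rational vectors, with $0\in\mathcal X$, $|\mathcal X|\ge2$, and $\|x\|_1\le k$ for all $x\in\mathcal X$. In *course allocation*, $\mathcal X$ consists of all sets of at most $k$ goods, so $|\mathcal X|\le(m+1)^k$.

A profile $S=(\succ_1,\dots,\succ_n)$ consists of arbitrary strict orders on $\mathcal X$. We write $S_{-i}$ for the profile with agent $i$ removed. Given prices $p\in\mathbb R^m_+$ and total demand $D$, the *clearing error* is the vector

$$
z_j=\begin{cases}D_j-q_j,&p_j>0,\\ (D_j-q_j)_+,&p_j=0.\end{cases}
\tag{2}
$$

**Definition 1.** An allocation is an $(\alpha,\beta)$-CEEI if there are prices $p\in\mathbb R_+^m$ and budgets $b_i\in[1,1+\beta]$ such that every agent holds her favorite affordable bundle and $\|z\|_\infty\le\alpha$.

Budish uses the Euclidean norm. Our lower bound carries over to it, and our upper bound does so with an extra factor $\sqrt{2k}$.

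A *top set* of an order consists of its $r$ best bundles, for some $r$. A randomized mechanism is *strategyproof* if, whatever the others report, truthful reporting maximizes an agent's probability of receiving a bundle in each of her top sets. It is *universally strategyproof* if truthful reporting is optimal for each realization of its coins. The second property implies the first. LSC satisfies the second, and the lower bound assumes only the first.

## 3 Level-Set Consensus

We describe the mechanism abstractly. Each agent ranks a finite set of options that includes a null option. Let $\mathcal H$ be a finite class in which each $h$ specifies, for every agent $i$, a menu $M_i(h)$ containing the null option. The class and the menus do not depend on the reports. A loss $L_S(h)$ measures the quality of $h$ on the profile $S$.

**Assumption 2 (Bounded influence).** For all $S$, $i$ and $h$, the loss $L_{S_{-i}}(h)$ does not depend on the report of agent $i$, and $|L_S(h)-L_{S_{-i}}(h)|\le1$.

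For $t\ge0$, the level sets are

$$
\mathcal H_t=\Big\{h: L_S(h)\le\min_{\mathcal H}L_S+t\Big\},\qquad
\mathcal H_{t,i}=\Big\{h: L_{S_{-i}}(h)\le\min_{\mathcal H}L_{S_{-i}}+t\Big\}.
$$

They are nonempty. Given a linear order on $\mathcal H$, let $\mathrm{first}(\mathcal G)$ be the earliest element of $\mathcal G\subseteq\mathcal H$.

> **Algorithm 1: Level-Set Consensus (LSC)**
>
> **Input:** profile $S$, class $\mathcal H$, loss $L$, finite tolerance set $\mathcal T\subset[4,\infty)$.
>
> 1. Draw a uniformly random order on $\mathcal H$ and, independently, a uniform $t\in\mathcal T$.
> 2. For each agent $i$, compute $h_i^-=\mathrm{first}(\mathcal H_{t-2,i})$ and $h_i^+=\mathrm{first}(\mathcal H_{t+2,i})$.
> 3. If $h_i^-=h_i^+$, *serve* agent $i$ by giving her the best option in $M_i(h_i^-)$ according to her report. Otherwise give her the null option.

Section 3.1 analyzes a fixed tolerance, and Section 3.2 chooses $\mathcal T$.

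### 3.1 Consensus at a Fixed Tolerance

The first lemma is the sandwich of Qian and Xu (2026), adapted to Assumption 2.

**Lemma 3.** For every $i$ and $t\ge0$, we have $\mathcal H_t\subseteq\mathcal H_{t+2,i}$ and $\mathcal H_{t,i}\subseteq\mathcal H_{t+2}$.

**Proof.** The functions $L_S$ and $L_{S_{-i}}$ differ by at most one, and so do their minima. The two excess losses of any $h$ therefore differ by at most two. ∎

**Proposition 4.** Suppose Assumption 2 holds. Fix $t\ge4$ and let $\hat h=\mathrm{first}(\mathcal H_t)$.

- (a) For every order on $\mathcal H$, truthful reporting is a dominant strategy.
- (b) For every order on $\mathcal H$, each served agent $i$ chooses from $M_i(\hat h)$.
- (c) Over the random order, all agents are served with probability at least $|\mathcal H_{t-4}|/|\mathcal H_{t+4}|$.

**Proof.** Both $h_i^-$ and $h_i^+$ are determined by $S_{-i}$ and the coins. Agent $i$ therefore receives her best reported option from a set that she cannot affect. This proves (a).

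By Lemma 3, $\mathcal H_{t-2,i}\subseteq\mathcal H_t\subseteq\mathcal H_{t+2,i}$. If the smallest and largest of these sets have the same first element, that element is also first in $\mathcal H_t$. This proves (b).

Lemma 3 also gives, for all $i$ simultaneously,

$$
\mathcal H_{t-4}\subseteq\mathcal H_{t-2,i}\subseteq\mathcal H_{t+2,i}\subseteq\mathcal H_{t+4}.
$$

If $\mathrm{first}(\mathcal H_{t+4})$ lies in $\mathcal H_{t-4}$, it is first in every intermediate set, so everyone is served. This element is uniform on $\mathcal H_{t+4}$, which proves (c). ∎

No union bound over agents is needed, because the same two full-sample sets enclose all the leave-one-out sets.

### 3.2 Randomization over Tolerance Levels

The ratio in Proposition 4(c) can be small at a given tolerance. We cannot search for a good tolerance, since the search would use every report. However, the total growth of the level sets is at most $|\mathcal H|$, so a random tolerance suffices.

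**Theorem 5.** Suppose Assumption 2 holds, and let $\varepsilon\in(0,1]$. Run LSC with

$$
\mathcal T=\{8r-4:r\in[R]\},\qquad R=\lfloor\varepsilon^{-1}\log|\mathcal H|\rfloor+1.
$$

The mechanism is universally strategyproof. In every realization, all served agents choose from the menus of a single $\hat h$ satisfying

$$
L_S(\hat h)\le\min_{h\in\mathcal H}L_S(h)+4+\frac{8\log|\mathcal H|}{\varepsilon}.
$$

For every profile, all agents are served with probability at least $1-\varepsilon$.

**Proof.** The first two claims follow from Proposition 4(a,b) and $t\le8R-4$. By Proposition 4(c) and the inequality $1-a\le\log(1/a)$, the probability that someone is not served is at most

$$
\frac1R\sum_{r=1}^R\Big(1-\frac{|\mathcal H_{8r-8}|}{|\mathcal H_{8r}|}\Big)
\le\frac1R\sum_{r=1}^R\log\frac{|\mathcal H_{8r}|}{|\mathcal H_{8r-8}|}
\le\frac{\log|\mathcal H|}{R}\le\varepsilon. \qquad ∎
$$

## 4 Application to Combinatorial Assignment

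Fix $\beta>0$. Before seeing the reports, choose budgets $b_1,\dots,b_n\in[1,1+\beta]$ that are linearly independent over $\mathbb Q$. A price vector $p$ gives agent $i$ the menu $\{x\in\mathcal X:p\cdot x\le b_i\}$, and the null option is $0$.

Let $D_S(p)$ be the total demand when each agent in $S$ takes her favorite bundle from her menu. Let $z_S(p)$ be the resulting error (2), and set

$$
L_S(p)=\|z_S(p)\|_*,\qquad \|z\|_*=\max\Big\{\|z\|_\infty,\ \frac{\|z\|_1}{2k}\Big\}.
$$

The map $D\mapsto z$ is $1$-Lipschitz in each coordinate, and the convex hull of $\mathcal X$ has diameter at most one in $\|\cdot\|_*$. Hence Assumption 2 holds. It remains to find a small class of prices that always contains an approximate equilibrium.

**Lemma 6.** There is a report-independent set $\mathcal H\subset\mathbb R_+^m$ with $|\mathcal H|\le(n|\mathcal X|+m)^m$ such that $\min_{p\in\mathcal H}L_S(p)\le m$ for every profile $S$.

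The existence argument follows Budish (2011), with smoothing by random budgets as in Nguyen, Teytelboym and Vardi (2023). We include it because our budgets must be fixed in advance.

**Proof.** *The class.* The menus and the loss depend on $p$ only through which of the inequalities

$$
p\cdot x\le b_i\quad(i\in[n],\ x\in\mathcal X\setminus\{0\}),\qquad p_j\le0\quad(j\in[m])
$$

hold. The truth patterns of $K$ affine inequalities in $m$ variables form a class of VC dimension at most $m$. By Sauer's lemma there are at most $(K+1)^m$ of them, and here $K+1\le n|\mathcal X|+m$. Let $\mathcal H$ contain one price vector for each pattern realized in $\mathbb R_+^m$. It now suffices to find any $p\ge0$ with $L_S(p)\le m$.

*Few agents are tight.* Choose $\bar p$ so large that $p_j=\bar p$ makes every bundle with $x_j>0$ cost more than $2+\beta$. Call agent $i$ *$\eta$-tight* at $p$ if some bundle has cost in $[b_i,b_i+\eta]$.

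No price vector has $m+1$ agents who are $0$-tight. Their bundles would satisfy a nontrivial rational linear relation, and so would their budgets. There are finitely many choices of agents and bundles. By compactness, there is thus an $\eta\in(0,1)$ such that at most $m$ agents are $\eta$-tight at any $p\in[0,\bar p]^m$.

*A fixed point.* Let $\bar D(p)$ be the expected total demand when the budget of agent $i$ is uniform on $[b_i,b_i+\eta]$. She chooses $x$ exactly when her budget lies in

$$
\big[p\cdot x,\ \min_{y\succ_i x}p\cdot y\big),
$$

so $\bar D$ is continuous. By Brouwer's theorem, some $p\in[0,\bar p]^m$ equals the projection of $p+\bar D(p)-q$ onto this cube.

If $p_j=0$, then $\bar D_j(p)\le q_j$. If $0<p_j<\bar p$, then $\bar D_j(p)=q_j$. If $p_j=\bar p$, then $0=\bar D_j(p)\ge q_j\ge0$. Thus $\bar D(p)$ has zero clearing error.

Only the $\eta$-tight agents contribute to $D_S(p)-\bar D(p)$, and each contributes a vector of norm at most one. Hence $L_S(p)\le m$. ∎

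**Corollary 7.** For $\beta>0$ and $\varepsilon\in(0,1]$, put

$$
\alpha_\varepsilon=\frac{13\,m\log(n|\mathcal X|+m)}{\varepsilon}.
$$

LSC is universally strategyproof, and on every profile it outputs an $(\alpha_\varepsilon,\beta)$-CEEI with probability at least $1-\varepsilon$. On this event,

$$
\frac{\|z\|_1}{m}\le\frac{26\,k\log(n|\mathcal X|+m)}{\varepsilon}.
$$

In every realization, no supply is exceeded by more than $\alpha_\varepsilon$.

**Proof.** By Theorem 5 and Lemma 6,

$$
L_S(\hat h)\le m+4+\frac{8m\log(n|\mathcal X|+m)}{\varepsilon}\le\alpha_\varepsilon,
$$

where we used $n|\mathcal X|+m\ge3$. When everyone is served, the allocation has clearing error $z_S(\hat h)$. Leaving agents unserved only lowers consumption. ∎

The allocation inherits Budish's efficiency and envy guarantees whenever everyone is served. Any bundle an agent strictly prefers costs more than her current one, so no reallocation of the assigned goods is a Pareto improvement. In course allocation with $\beta\le1/k$, removing the most expensive good from another agent's nonempty bundle leaves a bundle of cost at most $(1+\beta)(1-1/k)\le1$. The allocation is therefore envy-free up to one good.

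Compared with Budish (2011), Corollary 7 accepts a larger error and an $\varepsilon$ chance of failure. In return, no agent can gain by lying, in a market of any size, even if she knows all other reports and all coins.

### 4.1 Removing Oversubscription by Reserves

Like Budish's definition, Definition 1 permits a small excess demand. Holding back some supply removes it.

**Corollary 8.** There is a universally strategyproof mechanism that never exceeds any supply and outputs a $(2\alpha_\varepsilon,\beta)$-CEEI with probability at least $1-\varepsilon$.

**Proof.** Give prohibitive prices to the goods with $q_j<\alpha_\varepsilon$. Each of them has error less than $\alpha_\varepsilon$. Run LSC on the remaining goods and the bundles supported on them, with supplies $q_j-\alpha_\varepsilon$. The loss in this smaller market is at most $\alpha_\varepsilon$, so consumption never exceeds $q_j$. When everyone is served, each remaining good with a positive price has consumption at least $q_j-2\alpha_\varepsilon$. ∎

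## 5 Application to Markets for Lotteries

In the model of Hylland and Zeckhauser (1979), supplies are integers and each agent receives at most one object. Agent $i$ has utility $u_{ij}\in[0,1]$ for object $j$ and utility zero for receiving nothing. She spends her budget on a lottery $x\ge0$ with $\|x\|_1\le1$.

**Corollary 9.** For $\beta>0$, $\varepsilon\in(0,1]$ and an integer $d\ge1$, there is an always feasible mechanism in which truthful reporting maximizes expected utility. It first assigns lotteries and then resolves them. With probability at least $1-\varepsilon$ over the first step, there are common prices and budgets in $[1,1+\beta]$ such that:

- every agent's lottery is affordable, and its utility is within $2/d$ of that of her best affordable lottery;
- every object with a positive price has $O(m\log(2nmd)/\varepsilon)$ unassigned copies in expectation.

**Proof.** Let $\mathcal X$ consist of the lotteries with at most two nonzero entries, each a multiple of $1/d$. Then $k=1$ and $|\mathcal X|\le(md+1)^2$. Order $\mathcal X$ by reported expected utility, breaking ties in a fixed way, and apply Corollary 8. The resulting fractional assignment is feasible. By the Birkhoff–von Neumann theorem, it is the mean of a random feasible assignment.

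The best affordable lottery solves a linear program with two constraints besides nonnegativity. Some optimum therefore has at most two nonzero entries. Rounding these down gives an affordable element of $\mathcal X$ and loses at most $2/d$. ∎

Zhou (1990) showed that truthfulness, symmetry and exact ex ante efficiency are incompatible, and the equilibrium mechanism itself is only asymptotically incentive compatible (He et al., 2018). Corollary 9 keeps truthfulness exact and assumes no gap between utilities.

## 6 Application to Matching with Couples

There are $m$ hospitals with integer capacities $q_j$ and $d\ge2$ doctors. Hospital $j$ has a public strict ranking, given by scores $1,\dots,d$, with higher scores preferred. An agent is a single doctor or a couple. It ranks all ways of placing its members, including leaving some or all of them unmatched.

An agent *blocks* a matching if it prefers an option in which every named hospital would admit the members sent to it. Here a hospital chooses its best doctors, up to capacity, among those members and the doctors it already holds. A matching within capacity is *stable* if no agent blocks it.

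**Corollary 10.** There is a mechanism that is universally strategyproof for single doctors and couples and has the following property. With probability at least $1-\varepsilon$, its matching is stable for capacities $q'$ satisfying

$$
\frac{\|q'-q\|_1}{m}\le\frac{52\log(d+1)}{\varepsilon}.
$$

**Proof.** Let $\mathcal H=\{0,\dots,d\}^m$ be the set of cutoff vectors. An option is on the menu at $c$ if every doctor it sends to a hospital $j$ has score greater than $c_j$ there. Define $z_S(c)$ by (2), with cutoffs in place of prices, and put $L_S(c)=\|z_S(c)\|_1/4$. Assumption 2 holds because an agent occupies at most two positions.

For $c\in[0,d]^m$, round the coordinates independently to adjacent integers, preserving their means. The expected demand is continuous in $c$, and it is zero at hospital $j$ when $c_j=d$. The fixed-point argument of Lemma 6 gives a $c$ at which expected demand has zero clearing error. The rounding affects the eligibility of at most one doctor per hospital, and hence the choices of at most $m$ agents. Therefore $L_S(\lfloor c\rfloor)\le m$.

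Theorem 5 now gives $L_S(\hat h)\le13m\log(d+1)/\varepsilon$. Suppose everyone is served, and let $q'=q+z_S(\hat h)$. The matching respects $q'$. Any option an agent prefers sends some doctor to a hospital $j$ whose cutoff she misses. That cutoff is positive, so $j$ holds exactly $q'_j$ doctors, all ranked above her. Hence no agent blocks. ∎

Nguyen and Vohra (2018) obtain stability by changing each capacity by at most two, without exact strategyproofness. Kojima, Pathak and Roth (2013) and Ashlagi, Braverman and Hassidim (2014) prove approximate incentive guarantees in random markets with few couples. Corollary 10 allows any number of couples with arbitrary preferences.

## 7 A Lower Bound for Strategyproof Mechanisms

We now show that the factor $1/\varepsilon$ is necessary. We build a market with several equilibria, in which one group can force either of two outcomes by changing its reports. Along each sequence of changes, every approximate equilibrium treats the whole group alike, even if budgets depend on the reports. Using groups of agents to control prices follows the gadget approach of Othman, Papadimitriou and Rubinstein (2016).

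Fix an integer $\alpha\ge0$, a number $0<\beta\le1/200$, and $n\ge728(\alpha+1)$. Put

$$
N=2\alpha+2,\qquad Q=\lfloor(n-4N)/18\rfloor.
$$

Then $Q\ge20N$ and $Q\ge n/19$. There are ten goods. The goods $u$ and $v$ each have supply $Q+5N/2$, and $w_1,\dots,w_8$ each have supply $7Q$. Write $W_r=\{w_1,\dots,w_r\}$ and

$$
B_1=W_6\cup\{u\},\quad B_2=W_5\cup\{u\},\quad B_3=W_2\cup\{u,v\},\quad B_4=\{u,v\}.
$$

The table lists the bundles that each group ranks above the empty bundle. Any remaining agents rank the empty bundle first.

| Group | Size | Ranking |
|---|---|---|
| $G_j$, for $j\in[8]$ | $2Q$ each | $W_8\setminus\{w_j\}$ |
| $I_g$, for $g\in\{u,v\}$ | $Q$ each | $\{g\}$ |
| $C_g$, for $g\in\{u,v\}$ | $N$ each | $W_4\cup\{g\}$ |
| $Y$ | $N$ | $W_5\cup\{v\}\succ B_4$ |
| $X$ | $N$ | one of the three orders below |

The three orders, again listed down to the empty bundle, are

$$
\text{base: } B_1\succ B_2\succ B_3\succ B_4,\qquad
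\text{low: } B_1,\qquad
\text{high: } B_3\succ B_1\succ B_2\succ B_4.
$$

Given equilibrium prices, write $\pi_g=7p_g$ for each good $g$.

**Lemma 11.** In every $(\alpha,\beta)$-CEEI of these profiles, $|\pi_{w_j}-1|\le7\beta$ for all $j$.

**Proof.** Let $s_j$ be the number of members of $G_j$ who obtain their bundle, and let $s=\sum_js_j$. Put $e=5N\le Q/4$. The other groups consume at most $4N$ copies of $w_j$, so

$$
s-s_j\le7Q+e\quad\text{for all }j,\qquad
s-s_j\ge7Q-e\quad\text{if }p_{w_j}>0.
\tag{3}
$$

Summing the first inequality gives $s\le8Q+2e<16Q$. Thus some $w_j$ has a positive price. Let $w_{j^*}$ be the most expensive one, and let $c_j$ be the cost of $W_8\setminus\{w_j\}$.

By (3), $s_{j^*}\le Q+3e<2Q$. Some member of $G_{j^*}$ is priced out, so $c_j\ge c_{j^*}>1$ for all $j$.

Suppose $c_l>1+\beta$ for some $l$. Then $s_l=0$, and (3) gives $s\le7Q+e$. If $w_j$ has a positive price, (3) now gives $s_j\le2e$. If $w_j$ is free, then $c_j\ge c_l$ and $s_j=0$. Thus $s\le16e<7Q-e$, contradicting (3) for $j^*$.

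Hence every $c_j$ lies in $(1,1+\beta]$. The claim follows from the identity $\pi_{w_j}=\sum_{l\ne j}c_l-6c_j$. ∎

Consider a bundle consisting of $W_r$, with $r\le6$, and a subset of $\{u,v\}$ of total scaled price $\pi$. Since $49\beta<1/4$, Lemma 11 shows that

$$
\text{all can afford it if }\pi\le7-r-\tfrac14,\qquad
\text{none can afford it if }\pi\ge7-r+\tfrac14.
\tag{4}
$$

The thresholds $7-r$ are $1,2,5,7$ for $B_1,B_2,B_3,B_4$, respectively. The threshold is $2$ for the first choice of $Y$, and $3$ for the bundles of $C_u$ and $C_v$.

**Lemma 12.** The following hold in every $(\alpha,\beta)$-CEEI.

- (a) If each member of $X$ has the base or low order, then all or none of them receive $B_1$. If all have the low order, all receive $B_1$.
- (b) If each member of $X$ has the base or high order, then all or none of them receive a bundle in $\{B_1,B_2,B_3\}$. If all have the high order, none does.

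**Proof.** We first record two facts for $g\in\{u,v\}$.

*Fact 1. If $\pi_g>0$, then each of $X$, $Y$ and $C_g$ contains a holder of $g$.* Indeed, $\alpha<N/2$ implies that more than $Q+2N$ copies are consumed, and $I_g$ consumes at most $Q$.

Applying Fact 1 to $C_g$ and using (4) gives $\pi_u,\pi_v<13/4$. So everyone can afford $B_4$, and all members of $I_g$ hold $g$.

*Fact 2. Some member of $X\cup Y\cup C_g$ does not hold $g$.* Otherwise $Q+3N$ copies would be consumed, exceeding the supply by more than $\alpha$.

(a) If $\pi_u=0$, all members of $X$ receive $B_1$. Suppose $\pi_u>0$. By Fact 1, some member of $Y$ holds $u$. She cannot afford her first choice, so $\pi_v>7/4$. By Fact 1 again, some member of $X$ holds $v$. She must have the base order and be unable to afford $B_2$. Hence $\pi_u>7/4$, and nobody can afford $B_1$. This case cannot occur if all members of $X$ have the low order.

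(b) Since $B_4$ is affordable, all of $X$ hold $u$ and all of $Y$ hold $v$.

If $\pi_u<9/4$, all of $C_u$ hold $u$. By Fact 2, some member of $Y$ does not, so she holds her first choice and $\pi_v<9/4$. Likewise, if $\pi_v<9/4$, some member of $X$ does not hold $v$. She holds $B_1$ or $B_2$, so $\pi_u<9/4$. This leaves two cases.

- *Both prices are below $9/4$.* Everyone can afford $B_3$, so all of $X$ receive a bundle in $\{B_1,B_2,B_3\}$. As just shown, one of them does not hold $v$. She cannot have the high order, which would give her $B_3$.
- *Both prices are at least $9/4$.* Nobody can afford $B_1$, $B_2$ or the first choice of $Y$, so all of $X\cup Y$ hold both goods. By Fact 2, each of $C_u$ and $C_v$ has a member who is priced out. Thus $\pi_u+\pi_v>11/2$, and nobody can afford $B_3$. No member of $X$ receives a bundle in $\{B_1,B_2,B_3\}$.

If all of $X$ have the high order, only the second case is possible. ∎

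**Theorem 13.** Let $\alpha\ge0$ be an integer, $0<\beta\le1/200$ and $n\ge728(\alpha+1)$. There is a course allocation market with $n$ agents, $m=10$, $k=7$ and all supplies at least $n/19$ for which the following holds. If a strategyproof mechanism outputs an $(\alpha,\beta)$-CEEI with probability at least $1-\varepsilon$ on every profile, then

$$
\varepsilon\ge\frac1{4\alpha+5}.
$$

**Proof.** Use the market above, and number the members of $X$ from $1$ to $N$. Start with all of them in the base order and switch them one at a time to a target order. The target is either the low order, with $\mathcal U=\{B_1\}$, or the high order, with $\mathcal U=\{B_1,B_2,B_3\}$. In both cases $\mathcal U$ is a top set of the base order and of the target order.

Let $S^l$ be the profile after $l$ switches. Let $\phi_l$ be the probability that the output on $S^l$ is an $(\alpha,\beta)$-CEEI in which all of $X$ receive bundles in $\mathcal U$. By Lemma 12, every $i\in X$ satisfies

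$$
\phi_l\le\Pr\nolimits_{S^l}[x_i\in\mathcal U]\le\phi_l+\varepsilon.
$$

Strategyproofness for agent $l$, applied in both directions, gives

$$
\Pr\nolimits_{S^{l-1}}[x_l\in\mathcal U]=\Pr\nolimits_{S^l}[x_l\in\mathcal U].
$$

Therefore $|\phi_l-\phi_{l-1}|\le\varepsilon$.

Lemma 12 also gives $\phi_N^{\rm low}\ge1-\varepsilon$ and $\phi_N^{\rm high}=0$. The two sequences start at the same profile, and the event defining $\phi_0^{\rm low}$ is contained in the one defining $\phi_0^{\rm high}$. Hence

$$
1-(N+1)\varepsilon\le\phi_0^{\rm low}\le\phi_0^{\rm high}\le N\varepsilon.
$$

Since $2N+1=4\alpha+5$, the theorem follows. ∎

A mechanism that works for all supplies must therefore have $\alpha+1\ge\min\{n/728,\,1/(5\varepsilon)\}$. Adding unwanted goods and bundles extends this to all $m\ge10$ and $k\ge7$, which completes the proof of (1). The theorem assumes nothing about the allocations made in the failure event.

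## 8 Conclusion

Exact strategyproofness is compatible with an approximate equal-income equilibrium with high probability, but not with certainty unless the error is linear in $n$. For fixed $m\ge10$ and $k\ge7$ and small $\beta$, Theorem 13 and Appendix A show that the optimal error satisfies $\alpha+1=\Theta(\min\{n,1/\varepsilon\})$. LSC attains the $1/\varepsilon$ rate up to a logarithm, with universal strategyproofness and a near-linear dependence on $m$ for bounded bundles.

We have not determined the optimal dependence on $m$, nor whether the failure event can be made fair to unserved agents. We also make no claim of computational efficiency. Finding an A-CEEI with Budish's error bound is already PPAD-complete (Othman, Papadimitriou and Rubinstein, 2016).

## Appendix A. A Variant for a Fixed Number of Goods

When $\mathcal X$ is fixed, one can apply consensus rounding (Goldberg and Hartline, 2003) directly to the histogram of reports. This removes $\log n$, but the constant depends on the number $K=|\mathcal X|!$ of preference orders.

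**Theorem 14.** For every $\beta>0$ and $\varepsilon\in(0,1]$, there is a strategyproof mechanism that outputs an $(O(K^2/\varepsilon),\beta)$-CEEI with probability at least $1-\varepsilon$.

**Proof.** Let $c_\theta$ be the number of agents reporting the order $\theta$, and let $s=\lceil2K/\varepsilon\rceil$. Draw independent uniform shifts $\xi_\theta\in\{0,\dots,s-1\}$ and put

$$
\hat c_\theta=\big(s\lfloor(c_\theta+\xi_\theta)/s\rfloor-\xi_\theta\big)_+.
$$

Then $|\hat c_\theta-c_\theta|\le s$. For each possible $\hat c$, fix prices $p(\hat c)$ at which expected demand has zero clearing error when there are $\hat c_\theta$ agents of each order and budgets are uniform on $[1,1+\beta]$. Such prices exist by the fixed-point argument of Lemma 6.

Serve agent $i$ at these prices if $\hat c$ is the same for all her possible reports, and otherwise give her $0$. Everyone is served unless some $c_\theta+\xi_\theta$ is congruent to $0$ or $-1$ modulo $s$. This has probability at most $2K/s\le\varepsilon$.

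To set budgets, draw an independent uniform $U\in[0,1)$. Give the $l$-th agent reporting $\theta$ the budget $1+\beta\,\mathrm{frac}(U+l/c_\theta)$. Given the shifts, each agent's budget is uniform whatever she reports. She cannot affect whether she is served, nor her prices when she is. The mechanism is therefore strategyproof.

The budgets at which an order selects a given bundle form an interval. For each order and bundle, the number of such selections is thus within one of its expectation. When everyone is served, it follows that

$$
\|z\|_\infty\le K|\mathcal X|+Ks=O(K^2/\varepsilon). \qquad ∎
$$

Setting all prices to zero is strategyproof and has error at most $n$. Together with Theorem 14, this matches the lower bound $\Omega(\min\{n,1/\varepsilon\})$ for fixed $m$ and $k$.
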